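# A Short Analysis of Offline Learning of Nash Stable Coalition Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (2026) studies how to learn an approximately Nash stable structure of possibly overlapping coalitions from a fixed dataset. The main theorem of that paper asserts that, under semi-bandit feedback, it suffices for the data to cover the coalition *sizes* reachable by unilateral deviations from an equilibrium. This theorem cannot be proved as stated: a four-agent example refutes it for every algorithm.

We give a half-page proof of a corrected theorem, in which the data covers *pairs* of agents. For a broad class of exploration policies, including all policies that treat the agents symmetrically, it yields Cohen's bound under Cohen's coverage assumption. Under bandit feedback, we give an elementary proof of the bound stated in that paper, with no additional assumption but with a different exploration bonus. We also show that the original bonus does not give that bound.

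## 1 Introduction

A hospital wants to assign nurses to wards, possibly several wards each, so that nobody asks for a transfer. It has only old rosters and the nurses' reports about their colleagues. The rosters may show every ward staffed at every relevant level and yet never place two particular nurses on the same ward. If one of them would move to join the other, or to avoid her, the records cannot say which.

Cohen [1] models such problems as *possibly overlapping coalition formation* (POCF) games, in which an agent's utility is a sum of unknown pairwise values. The learning algorithm minimizes an upper confidence bound on the largest gain from a unilateral deviation. The main result, [1, Theorem 3], concerns *semi-bandit* feedback, where the pairwise values are observed. A companion result, [1, Theorem 5], concerns *bandit* feedback, where only each agent's total is observed.

**Contributions.** We do not prove the main theorem of [1] verbatim, because it is false (Proposition 1). We prove the following.

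1. Under semi-bandit feedback, the algorithm of [1] has error $\tilde O(\kappa/\sqrt M)$ from $M$ samples, where $\kappa$ measures the coverage of pairs (Theorem 1). The only change to the algorithm is that its confidence parameter is $\delta/n$, where $n$ is the number of agents. The dependence on $\kappa$ and $M$ is optimal up to logarithms (Proposition 2).
2. The bound claimed in [1, Theorem 3] follows, with its stated constants, whenever no feasible pair is sampled far less often than the average pair (Corollary 1).
3. Under bandit feedback, the bound of [1, Theorem 5] holds under its original assumption once the bonus is replaced (Theorem 2). It fails for the original bonus (Proposition 3).

The semi-bandit proof bounds the error for one pair and adds up. It needs no decomposition by coalition size, no comparison between different pairs, and no separate argument for pure strategies. The bandit proof needs no self-normalized martingale inequality and no determinant or trace estimates. Hoeffding's inequality is the only concentration result quoted in either proof.

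## 2 Related Works

POCF games extend the symmetric additively separable hedonic games of Bogomolnaia and Jackson [2]. The model, the estimators and the two claims examined here come from [1].

In offline learning of equilibria, coverage of unilateral deviations was identified by Cui and Du [3] and Zhong et al. [4]. They also use indistinguishable pairs of games for impossibility results, as does [1]. The surrogate objective, and bonuses attached to strategies, are due to Cui and Du [5]. Our Lemma 1 is their comparison argument, in the interval form used by Zhang, Bai and Jiang [6].

The closest precursor of [1] is the work of Jiang et al. [7] on offline congestion games. There a facility's reward depends only on its number of users, so counting users is the appropriate notion of coverage. In a POCF game the users' identities matter. Theorem 1 follows the same scheme of estimating each unknown parameter separately, with pairs as the parameters.

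Our bound on sample counts is a variant of [8, Lemma A.1]. Penalizing the norm of the mean feature vector is known from offline linear bandits and reinforcement learning [9, 10]. The Gaussian averaging in Section 5 is the device used by Hsu, Kakade and Zhang [11]. We prove what we need of each.

## 3 Preliminaries

There are $n\ge2$ agents and $k$ candidate coalitions. Agent $i$ chooses $a_i$ from a family $\mathcal A_i$ of nonempty subsets of $[k]$. A joint action $\mathbf a$ forms the coalitions $C_\ell=\{i:\ell\in a_i\}$.

Given $\mathbf a$, each pair $\{i,j\}\subseteq C_\ell$ receives a value $v_{ij}^\ell=v_{ji}^\ell\in[-1,1]$. These values are independent across pairs and coalitions. As in [1, Section 3], their unknown means $d_{ij}^\ell$ do not depend on $\mathbf a$. Agent $i$ receives the sum $v_i$ of her values.

For any distribution $\mu$ on joint actions, write
$$p_{ij}^\ell(\mu)=\Pr_{\mathbf a\sim\mu}[i,j\in C_\ell].$$
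A *joint strategy* $\varphi$ is a product distribution on joint actions. It gives agent $i$ the expected utility
$$V_i(\varphi)=\sum_{\ell}\sum_{j\ne i}p_{ij}^\ell(\varphi)\,d_{ij}^\ell. \tag{1}$$

### 3.1 Nash Stability

Let $U_i(\varphi)$ be the set of joint strategies that differ from $\varphi$ at most in agent $i$'s strategy. In particular, $\varphi\in U_i(\varphi)$. The *duality gap* is
$$\operatorname{Gap}(\varphi)=\max_i\max_{\psi\in U_i(\varphi)}\big[V_i(\psi)-V_i(\varphi)\big],$$
and $\varphi$ is *Nash stable* (NS) if its gap is zero.

### 3.2 Offline Learning

The dataset consists of $M$ independent samples. Sample $m$ contains a joint action $\mathbf a^m$ drawn from an *exploration policy* $\rho$, which need not be a product distribution. It also contains all realized pairwise values (semi-bandit feedback) or only the totals $v_i^m$ (bandit feedback). Throughout, $\delta\in(0,1]$ and
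$$L_0=\log\frac{4(n+1)k}{\delta},\qquad L=\log\frac{4n(n+1)k}{\delta},\qquad\text{so that } 1\le L\le 2L_0.$$

We use Hoeffding's bounds [12]. If $X\in[-1,1]$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$. The average of $N$ independent such variables differs from its mean by more than $r$ with probability at most $2e^{-Nr^2/2}$.

### 3.3 Surrogate Minimization

**Algorithm 1** ([1, 5]). From the data, construct estimates $\hat V_i$ and bonuses $B_i\ge0$. Return any $\varphi^{\rm out}$ that minimizes, to within $\epsilon_{\rm opt}$,
$$\widehat{\operatorname{Gap}}(\varphi)=\max_i\max_{\psi\in U_i(\varphi)}\big[\hat V_i(\psi)+B_i(\psi)-\hat V_i(\varphi)+B_i(\varphi)\big]. \tag{2}$$

**Lemma 1.** *If $|\hat V_i-V_i|\le B_i$ everywhere for all $i$, then every NS strategy $\varphi^\star$ satisfies*
$$\operatorname{Gap}(\varphi^{\rm out})\le 2\max_i\max_{\psi\in U_i(\varphi^\star)}\big[B_i(\psi)+B_i(\varphi^\star)\big]+\epsilon_{\rm opt}.$$

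*Proof.* The bracket in (2) exceeds $V_i(\psi)-V_i(\varphi)$ by at least $0$ and at most $2B_i(\psi)+2B_i(\varphi)$. The lower bound gives
$$\operatorname{Gap}(\varphi^{\rm out})\le\widehat{\operatorname{Gap}}(\varphi^{\rm out})\le\widehat{\operatorname{Gap}}(\varphi^\star)+\epsilon_{\rm opt}.$$
Now apply the upper bound at $\varphi^\star$, where $V_i(\psi)-V_i(\varphi^\star)\le0$. ∎

If $B_i(\psi)$ is the expectation under $\psi$ of a bonus on joint actions, the maximum is attained at a pure deviation. Lemma 1 therefore contains [1, Theorem 1].

## 4 Semi-Bandit Feedback

### 4.1 Coalition Size Coverage Is Insufficient

**Assumption 1** (Size coverage [1]). There is an NS strategy $\varphi^\star$ and a finite $c$ such that, for all $i$, $\psi\in U_i(\varphi^\star)$, $\ell$ and $\alpha$,
$$\Pr_\psi[|C_\ell|=\alpha]\le c\,\Pr_\rho[|C_\ell|=\alpha].$$

The least such $c$ is the coefficient $c_{\rm size}$ of [1]. Summing over $\alpha$ shows that $c_{\rm size}\ge1$.

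Theorem 3 of [1] claims that, under Assumption 1, with probability at least $1-\delta$,
$$\operatorname{Gap}(\varphi^{\rm out})\le \frac{f}{\sqrt M}+\epsilon_{\rm opt},\qquad f=8kn(n+1)c_{\rm size}L_0\sqrt{2(n-1)}\Big[\frac{n-1}2+\sqrt{\frac n2}\Big]. \tag{3}$$

**Proposition 1.** *There are two games with $n=4$ and $k=2$, and one policy $\rho$, with the following properties. Each game has a unique NS strategy and satisfies Assumption 1 with $c_{\rm size}\le4$. For every algorithm and every $M$, in one of the games the output has gap at least $1/2$ with probability at least $1/2$.*

*Proof.* Agent 2 has the single action $\{1\}$. Agents 1, 3 and 4 choose between $\{1\}$ and $\{2\}$. In the game $G_\pm$ all values are deterministic:
$$v_{12}^1=\pm1,\qquad v_{23}^1=v_{24}^1=-1,\qquad\text{and all other values are }0.$$
For agents 3 and 4, the action $\{2\}$ is strictly dominant. For agent 1, the strictly dominant action is $\{1\}$ in $G_+$ and $\{2\}$ in $G_-$. Each game thus has a unique NS strategy, with $C_1=\{1,2\}$ or $C_1=\{2\}$, respectively. After any unilateral deviation, $|C_1|\in\{1,2,3\}$ and $|C_2|=4-|C_1|$.

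Under $\rho$, let agent 1 always play $\{2\}$, and let agents 3 and 4 choose independently and uniformly. Then $|C_1|$ equals $1,2,3$ with probabilities $\frac14,\frac12,\frac14$. Hence $c_{\rm size}\le4$ in both games.

Agents 1 and 2 never meet in the data, so the output has the same distribution in both games. Let $x$ be the probability with which agent 1 plays $\{1\}$ in the output. The gap is at least $1-x$ in $G_+$ and at least $x$ in $G_-$. One of the events $x\le\frac12$ and $x>\frac12$ has probability at least $\frac12$. ∎

Taking $\delta=1/4$, $\epsilon_{\rm opt}=0$ and $M$ large contradicts (3).

**Remark 1.** Two steps in [1, Appendix E] fail. Pairs with no observations are dropped from the estimation error. Also, for pair probabilities $p'>p$, the factor $1/\sqrt p$ is bounded above by $1/\sqrt{p'}$.

### 4.2 Algorithm 1 under Pair Coverage

Equation (1) indicates what the data should cover.

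**Assumption 2** (Pair coverage). There is an NS strategy $\varphi^\star$ such that $p_{ij}^\ell(\rho)>0$ whenever $j\neq i$ and $p_{ij}^\ell(\psi)>0$ for some $\psi\in U_i(\varphi^\star)$.

Equivalently, with the convention $0/0=0$, the following coefficient is finite:
$$\kappa=\max_i\max_{\psi\in U_i(\varphi^\star)}\ \sum_\ell\sum_{j\ne i}\frac{p_{ij}^\ell(\psi)}{\sqrt{p_{ij}^\ell(\rho)}}.$$

Let $N_{ij}^\ell$ count the samples with $i,j\in C_\ell$. Let $\hat d_{ij}^\ell$ be the average value observed in those samples, or $0$ if there are none. Set
$$r_{ij}^\ell=\sqrt{\frac{2L}{N_{ij}^\ell\vee1}},\qquad \hat V_i(\psi)=\sum_{\ell,\,j\ne i}p_{ij}^\ell(\psi)\,\hat d_{ij}^\ell,\qquad B_i(\psi)=\sum_{\ell,\,j\ne i}p_{ij}^\ell(\psi)\,r_{ij}^\ell. \tag{4}$$
These are the estimator and bonus of [1] at confidence parameter $\delta/n$. The factor $n$ pays for a union bound over pairs.

#### 4.2.1 Mixed Strategies

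**Theorem 1.** *Under Assumption 2, for every $M\ge1$, Algorithm 1 with (4) satisfies, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\varphi^{\rm out})\le\frac{12\,\kappa L}{\sqrt M}+\epsilon_{\rm opt}.$$

*Proof.* Fix $i\ne j$ and $\ell$. Drop these indices and write $p=p_{ij}^\ell(\rho)$. We claim that, except with probability $3e^{-L}$,
$$|\hat d-d|\le r\qquad\text{and}\qquad r\sqrt p\le \frac{3L}{\sqrt M}. \tag{5}$$

For the first inequality, condition on the sampled joint actions. If $N=0$, it holds because $|d|\le1\le r$. Otherwise Hoeffding's inequality bounds its failure probability by $2e^{-L}$.

For the second, $N$ is binomial, so
$$\mathbb Ee^{-N}=\big(1-(1-e^{-1})p\big)^M\le e^{-Mp/2}.$$
By Markov's inequality, except with probability $e^{-L}$ we have $Mp\le2(N+L)\le4L(N\vee1)$. This gives $r^2p\le8L^2/M$ and proves the claim.

Since $3kn(n-1)e^{-L}\le\delta$, with probability at least $1-\delta$ the inequalities (5) hold for all $i,j,\ell$. By (1) and (4), the first gives $|\hat V_i-V_i|\le B_i$ everywhere. The second gives $B_i(\psi)\le3\kappa L/\sqrt M$ for all $\psi\in U_i(\varphi^\star)$. Apply Lemma 1. ∎

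We next recover (3). Let $\bar p^\ell$ be the average of $p_{ij}^\ell(\rho)$ over all pairs $i\ne j$. Call $\rho$ *$\gamma$-balanced* if $p_{ij}^\ell(\rho)\ge\bar p^\ell/\gamma$ whenever $i$ and $j$ both have an action containing $\ell$.

Every policy invariant under permutations of the agents is $1$-balanced. This includes the uniform policy on a common action set, which is used in the experiments of [1].

**Corollary 1.** *Suppose Assumption 1 holds and $\rho$ is $\gamma$-balanced. Then Algorithm 1 with (4) satisfies, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\varphi^{\rm out})\le24\,knL_0\sqrt{\frac{\gamma\,c_{\rm size}}M}+\epsilon_{\rm opt}.$$
*In particular, (3) holds whenever $\gamma\le n(n+1)^4/36$, which includes $\gamma=1$ for every $n\ge2$.*

*Proof.* Fix $i$, $\psi\in U_i(\varphi^\star)$ and $\ell$, and let $s=|C_\ell|$. Agent $i$ has at most $\sqrt{s(s-1)}$ partners in $C_\ell$. By Jensen's inequality and Assumption 1,
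$$\sum_{j\ne i}p_{ij}^\ell(\psi)\le\sqrt{\mathbb E_\psi[s(s-1)]}\le\sqrt{c_{\rm size}\,\mathbb E_\rho[s(s-1)]}=\sqrt{c_{\rm size}\,n(n-1)\,\bar p^\ell}.$$
If $\bar p^\ell=0$, coalition $\ell$ contributes nothing to the sum defining $\kappa$. Otherwise, by balance, it contributes at most $n\sqrt{\gamma c_{\rm size}}$. Thus $\kappa\le kn\sqrt{\gamma c_{\rm size}}$, and Theorem 1 gives the first assertion.

For the second, note that $\sqrt{2(n-1)}\ge\sqrt n$ and $\sqrt{n/2}\ge1$. Hence $f\ge4kn^{3/2}(n+1)^2c_{\rm size}L_0$, which is at least $24knL_0\sqrt{\gamma c_{\rm size}}$ for the stated $\gamma$. ∎

For $\gamma=1$, a gap of $\varepsilon+\epsilon_{\rm opt}$ is therefore reached with $\tilde O(k^2n^2c_{\rm size}/\varepsilon^2)$ samples. The bound (3) asks for $\tilde O(k^2n^7c_{\rm size}^2/\varepsilon^2)$.

A noisy version of Proposition 1, proved in Appendix A, shows that the rate $\kappa/\sqrt M$ cannot be improved in general.

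**Proposition 2.** *Let $0<p\le1/2$ and $M\ge1/p$. There are two games with $n=4$ and $k=2$, and a policy of full support, for which $c_{\rm size}\le8$ and $\kappa\le6\sqrt{2/p}$. For every algorithm, in one of these games the output has gap at least*
$$\frac1{8\sqrt{Mp}}\ \ge\ \frac{\kappa}{68\sqrt M}$$
*with probability at least $1/4$.*

The choice $p=1/M$ shows that (3) fails even when every joint action has positive probability.

#### 4.2.2 Pure Strategies

Lemma 1 compares the output only with $\varphi^\star$. So if $\varphi^\star$ is pure, Algorithm 1 may minimize over pure strategies alone, and all our upper bounds hold unchanged. This also applies to the next section.

## 5 Bandit Feedback

Put $D=nk$. Let $y_i(\mathbf a)\in\{0,1\}^D$ have coordinates $\mathbf 1\{i,j\in C_\ell\}$, indexed by $(j,\ell)$. Let $\theta_i$ have coordinates $d_{ij}^\ell$, with $d_{ii}^\ell=0$. Writing $y_i(\psi)=\mathbb E_\psi\, y_i(\mathbf a)$, we have $V_i(\psi)=\langle y_i(\psi),\theta_i\rangle$.

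The ridge regression of [1] splits into one block per agent:
$$\Lambda_i=I+\sum_m y_i(\mathbf a^m)y_i(\mathbf a^m)^\top,\qquad \hat\theta_i=\Lambda_i^{-1}\sum_m y_i(\mathbf a^m)\,v_i^m,\qquad \hat V_i(\psi)=\langle y_i(\psi),\hat\theta_i\rangle.$$

**Assumption 3** (Action coverage [1]). There are an NS strategy $\varphi^\star$ and $c_{\rm act}>0$ such that, for all $i$ and $\psi\in U_i(\varphi^\star)$,
$$\Lambda_i\succeq I+Mc_{\rm act}\,\mathbb E_\psi\big[y_i(\mathbf a)y_i(\mathbf a)^\top\big].$$

Under this assumption, [1, Theorem 5] claims that, with probability at least $1-\delta$,
$$\operatorname{Gap}(\varphi^{\rm out})\le4\sqrt{\frac{n^2k\beta}{c_{\rm act}M}}+\epsilon_{\rm opt},\qquad \sqrt\beta=2\sqrt{n^2k}+\sqrt{n^2k\log(1+M/n)+2L_0}. \tag{6}$$
The bonus used there is $\sqrt\beta\;\mathbb E_\psi\|y_i(\mathbf a)\|_{\Lambda_i^{-1}}$, where $\|x\|_A^2=x^\top Ax$. It is calibrated for noise of unit scale, whereas $v_i^m$ may be a sum of $(n-1)k$ noisy terms. Appendix B turns this into a counterexample.

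**Proposition 3.** *With the bonus of [1], the probability that Assumption 3 holds and (6) fails can exceed $\delta$.*

### 5.1 Algorithm 1 with a Strategy-Wise Bonus

We enlarge the radius where needed and move the expectation inside the norm:
$$B_i(\psi)=R\,\|y_i(\psi)\|_{\Lambda_i^{-1}},\qquad R=3D+2\sqrt{D\log(n/\delta)}. \tag{7}$$
Coverage then enters through one observation. For positive definite $\Lambda$ and $\tau>0$,
$$\Lambda\succeq\tau xx^\top\quad\Longrightarrow\quad\|x\|_{\Lambda^{-1}}^2\le1/\tau. \tag{8}$$
Indeed, evaluating both quadratic forms at $\Lambda^{-1}x$ gives $\|x\|_{\Lambda^{-1}}^2\ge\tau\|x\|_{\Lambda^{-1}}^4$.

**Theorem 2.** *Condition on any sampled joint actions that satisfy Assumption 3. With probability at least $1-\delta$, Algorithm 1 with (7) satisfies*
$$\operatorname{Gap}(\varphi^{\rm out})\le\frac{4R}{\sqrt{c_{\rm act}M}}+\epsilon_{\rm opt}.$$
*This implies (6) for all $n\geq2$, $k$, $M$ and $\delta$.*

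*Proof.* Fix $i$ and drop this index. Write $y^m=y(\mathbf a^m)$ and $\eta^m=v^m-\langle y^m,\theta\rangle$. Then
$$\Lambda^{1/2}(\hat\theta-\theta)=W-\Lambda^{-1/2}\theta,\qquad W=\Lambda^{-1/2}\sum_my^m\eta^m.$$
The $\eta^m$ are independent, and each is a centered sum of at most $D$ independent values in $[-1,1]$. Since $\sum_m y^m(y^m)^\top\preceq\Lambda$, Hoeffding's bound gives, for every $u\in\mathbb R^D$,
$$\mathbb Ee^{\langle u,W\rangle}\le\exp\Big(\frac D2\sum_m\langle u,\Lambda^{-1/2}y^m\rangle^2\Big)\le e^{D\|u\|^2/2}.$$
Averaging over a Gaussian $u$ with mean zero and covariance $I/(2D)$ yields
$$\mathbb Ee^{\|W\|^2/(4D)}\le2^{D/2}.$$
By Markov's inequality, $\|W\|^2\le2D^2+4D\log(n/\delta)$ except with probability $\delta/n$. As $\|\Lambda^{-1/2}\theta\|\le\sqrt D$, we then have $\|\hat\theta-\theta\|_\Lambda\le R$. A union bound and Cauchy–Schwarz show that, with probability at least $1-\delta$, we have $|\hat V_i-V_i|\le B_i$ everywhere for all $i$.

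Now let $\psi\in U_i(\varphi^\star)$. Covariance matrices are positive semidefinite, so Assumption 3 gives $\Lambda_i\succeq Mc_{\rm act}\,y_i(\psi)y_i(\psi)^\top$. By (8), $B_i(\psi)\le R/\sqrt{c_{\rm act}M}$. Lemma 1 gives the stated bound.

Finally, (6) follows because $\sqrt{n^2k\beta}\ge2nD+\sqrt{2nDL_0}\ge R$ for $n\ge2$. ∎

## 6 Conclusions and Future Work

Covering coalition sizes does not suffice for learning Nash stable outcomes in POCF games. Covering pairs does, by a short argument that also recovers the bound of [1] for balanced policies. Under bandit feedback, the original assumption and bound remain valid after a change of bonus.

Our lower bound uses a fixed number of agents and coalitions. We leave open the optimal dependence on $n$ and $k$, even for policies that treat the agents symmetrically.

## Appendix A. Proof of Proposition 2

Modify the games of Proposition 1 as follows. In $G_\pm$, let $v_{12}^1\in\{-1,1\}$ have mean $\pm\Delta$, where $\Delta=1/(4\sqrt{Mp})\le1/4$. Under $\rho$, let agent 1 play $\{1\}$ with probability $p$, independently of the others.

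The NS strategies are unchanged, and $\rho$ has full support. Each of the sizes $|C_1|=1,2,3$ has probability at least $(1-p)/4\ge1/8$, so $c_{\rm size}\le8$. Every pair that can meet in a coalition does so with probability at least $p/2$. The sum defining $\kappa$ has six terms, so $\kappa\le6\sqrt{2/p}$.

The Kullback–Leibler divergence between the two distributions of the dataset is
$$Mp\,\Delta\log\frac{1+\Delta}{1-\Delta}\le4Mp\Delta^2=\frac14.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is less than $1/2$. With $x$ as in Proposition 1, it follows that
$$\Pr_{G_+}\big[x\le\tfrac12\big]+\Pr_{G_-}\big[x>\tfrac12\big]\ge\tfrac12.$$
The gap is at least $\Delta(1-x)$ in $G_+$ and at least $\Delta x$ in $G_-$. In one of the games it is therefore at least $\Delta/2$ with probability at least $1/4$. ∎

## Appendix B. Proof of Proposition 3

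**The game.** Let $n=2$, $k=13$, $Q=\{1\}$ and $P=\{2,\dots,13\}$. Both agents choose between $Q$ and $P$. Their value in coalition 1 is $0$. In each coalition of $P$ it is $+1$ with probability $3/4$ and $-1$ otherwise. Thus $(Q,Q)$ is NS, whereas $(Q,P)$ has gap $6$.

**The data.** For a large integer $t$, set $M=t^2$, $\delta=4^{-24t-1}$ and $\epsilon_{\rm opt}=1$. Let $\rho(P,P)=1/t$, and give the other three joint actions equal probability. Write $N(\mathbf a)$ for the number of occurrences of $\mathbf a$.

By Chebyshev's inequality, with probability tending to one, $t/2\le N(P,P)\le2t$ and the other three counts are at least $M/4$. In that case Assumption 3 holds at $(Q,Q)$ with $c_{\rm act}=1/4$. Let $F$ be the event that, in addition, every value sampled in a coalition of $P$ is $-1$. For large $t$,
$$\Pr[F]\ge\tfrac12\cdot4^{-24t}>\delta.$$

**The output on $F$.** We have $\beta=(48\log4+o(1))\,t$, and (8) gives $\|y_i(\mathbf a)\|_{\Lambda_i^{-1}}\le N(\mathbf a)^{-1/2}$. The bonus of [1] is therefore at most $\sqrt{96\log4}+o(1)<11.6$ at $(P,P)$, and it is $o(1)$ at the other joint actions.

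The observations are fitted exactly by the vector $\theta_i'$ that assigns $-1$ to the other agent in each coalition of $P$ and is zero elsewhere. Hence $\hat\theta_i-\theta_i'=-\Lambda_i^{-1}\theta_i'$, and
$$|\langle y_i(\mathbf a),\hat\theta_i-\theta_i'\rangle|\le\sqrt{12/N(\mathbf a)}=o(1).$$
The estimated utility is thus $-12+o(1)$ at $(P,P)$ and $o(1)$ elsewhere.

So the upper confidence bound at $(P,P)$ is negative, and $\widehat{\operatorname{Gap}}(Q,P)=o(1)$. Since $\widehat{\operatorname{Gap}}\ge0$ everywhere, Algorithm 1 may return $(Q,P)$. Its gap is $6$, while the bound in (6) is $1+O(t^{-1/2})$. ∎
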